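\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\newcommand{\vb}{\bar v}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}

\title{\LARGE\bf A Short Stability Proof for Data-Driven Resilient\\
Predictive Control under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Predictive controllers built from recorded data can stabilize an unknown linear
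plant even when denial-of-service (DoS) attacks block its measurements. The main
theorem of Liu, Sun, Wang, Bullo, and Chen asserts that one such controller is
recursively feasible and locally input-to-state stable (ISS), given a
stabilizable and observable plant, persistently exciting data, a bounded initial
cost, and small noise. We give a short, self-contained proof. One first-order
optimality condition shows that each computed input is close to a fixed linear
function of the state, and a geometric series then yields stability. We require
the origin to be interior to the input set. The original proof uses this
tacitly, and the theorem is false without it. For polyhedral input sets, a
separate argument shows that the ball of initial conditions may have any radius,
provided that the initial cost is bounded and the noise is small enough.
\end{abstract}

\begin{IEEEkeywords}
Denial-of-service, data-driven control, predictive control, input-to-state
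stability.
\end{IEEEkeywords}

\section{Introduction}
Cyber-physical systems close their feedback loops over communication networks,
which exposes them to attacks. A denial-of-service (DoS) attack suppresses
transmissions and leaves the plant without feedback. De Persis and Tesi
\cite{dpt} described such attacks by their frequency and duration, and gave
conditions under which input-to-state stability (ISS) survives. Feng and Tesi
\cite{ft} enlarged the class of tolerable attacks by using a plant model to
predict the missing measurements.

When no model is available, the Fundamental Lemma \cite{willems} allows
predictions to be formed from recorded trajectories. It underlies the
data-driven model predictive control (MPC) schemes of
\cite{deepc,berberich,bongard}. Liu, Sun, Wang, Bullo, and Chen \cite{liu}
adapted these schemes to DoS attacks. Their main result, \cite[Theorem~1]{liu},
asserts recursive feasibility and local ISS for small noise.

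Two methods of proof are available for results of this kind. The first, due to
\cite{berberich} and followed in \cite{liu}, builds a Lyapunov function from the
noisy optimal cost and a detectability term. It shifts the previous solution,
appends a deadbeat correction, and estimates each term of the new cost. In
\cite{liu} this involves three cases, according to the length of the attack. The
second method, due to Berberich, K\"ohler, M\"uller, and Allg\"ower
\cite{inherent}, is the simplest that we know and is the closest to ours. It
treats data-driven MPC as model-based MPC with a disturbed input. The
disturbance is bounded by a sensitivity analysis of quadratic programs, after
which the deadbeat and Lyapunov arguments are applied to the model-based scheme.
That result concerns a multi-step controller without attacks, and assumes
controllability, a polytopic input set, and a constraint qualification. The
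recent work \cite{yang} combines a continuity estimate with a shifted candidate
for schemes with terminal sets.

The aim of this paper is a shorter proof of the theorem of \cite{liu}. We keep
from \cite{inherent} the idea of comparing with the model-based controller, and
reduce the comparison to linear algebra. Without its input constraint, the MPC
problem is a regularized least-squares problem, a familiar fact (see, e.g.,
\cite{sasfi}). We differentiate its cost along trajectories that start and end
at rest. This shows that the minimizer nearly solves the linear equations that
define the model-based optimum, and hence lies near an exact solution. The proof
needs no Lyapunov function for the noisy loop, no shifted noisy candidate, no
sensitivity theory, and no distinction between short and long attacks.

The contributions are as follows.
\begin{itemize}
\item[\textbf{c1)}] We prove the local, small-noise result
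\cite[Theorem~1]{liu} from first principles, for input sets having the origin in
their interior (Theorem~\ref{thm:main}).
\item[\textbf{c2)}] The proof covers stabilizable plants, as that theorem claims,
although the argument in \cite{liu} uses controllability. It also allows any
compact range of positive regularization weights.
\item[\textbf{c3)}] If the input set is moreover a polyhedron, the initial
condition need not be small. A bounded initial cost and sufficiently small noise
are still required (Theorem~\ref{thm:poly}).
\end{itemize}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm,
$\mathbb B_\delta$ for the closed ball of radius $\delta$ about the origin, and
$M^\dagger$ for the Moore--Penrose inverse. The vector $x_{[a,b]}$ stacks
$x_a,\dots,x_b$. For a sequence of length $N$, the Hankel matrix $H_m(x)$ has
columns $x_{[t,t+m-1]}$, $0\le t\le N-m$. We write $a\lesssim b$ for $a\le cb$,
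and $a=O(b)$ for $\|a\|\le cb$. The constant $c$ may depend only on the following
objects, introduced below: the plant matrices, $L$, $R_1$, $R_2$, $u^s$, $x_0^s$,
$T$, $\underline\lambda$, and $\overline\lambda$. In particular, it is
independent of time, of the noise and its bound $\vb$, and of the online initial
condition.

\section{Preliminaries and Problem Formulation}
\subsection{Networked control systems}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$, and $y_t\in\R^{n_y}$. The controller
does not know the matrices, and it sees the output only through
$\zeta_t=y_t+n_t$. A trajectory with $w=0$ is called \emph{noise-free}.

\begin{assumption}[\emph{Stabilizability and observability}]\label{as:sys}
$(A,B)$ is stabilizable and $(C,A)$ is observable. We denote by $\eta$ the least
integer for which $\Theta=[C^\top,\dots,(CA^{\eta-1})^\top]^\top$ has full column
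rank.
\end{assumption}

\begin{assumption}[\emph{Noise bound}]\label{as:noise}
A number $\vb>0$ is known such that $\|w_t\|\le\vb$ and $\|n_t\|\le\vb$ at all
times, including during data collection.
\end{assumption}

All results concern small noise, so we take $\vb\le1$ throughout. The plant runs
from time $-\eta$, and for $t\ge0$ we set
\[
z_t=(u_{[t-\eta,t-1]},y_{[t-\eta,t-1]}),\qquad
\tilde z_t=(u_{[t-\eta,t-1]},\zeta_{[t-\eta,t-1]})=z_t+O(\vb).
\]
The vector $y_{[t-\eta,t-1]}$ equals $\Theta x_{t-\eta}$ plus a linear function
of the inputs and the process noise on the same interval. Hence
\begin{equation}\label{eq:obs}
\|x_{t-\eta}\|+\|x_t\|\lesssim\|z_t\|+\vb,
\end{equation}
and the term $\vb$ is absent for noise-free trajectories.

\begin{definition}[\emph{ISS}]
The closed loop is ISS on a set of initial conditions if there are
$\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that
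$\|x_t\|\le\beta(\|x_0\|,t)+\alpha(\vb)$ for all those initial conditions and all
$t\ge0$.
\end{definition}

As in the analysis of \cite{liu}, the size of the noise is measured by $\vb$.

\subsection{Denial-of-Service attack}
The packet $\zeta_{[t-\eta,t-1]}$ reaches the controller at time $t$ unless that
instant is attacked. Let $0\le s_0<s_1<\cdots$ be the instants that are not
attacked.

\begin{assumption}[\emph{DoS frequency and duration}]\label{as:dos}
In any $k$ consecutive instants, at most $\kappa_f+k/\nu_f$ attacks begin, and at
most $\kappa_d+k/\nu_d$ instants are attacked. Here $\kappa_f,\kappa_d\ge0$,
$\nu_f,\nu_d>0$, and $1/\nu_f+1/\nu_d<1$.
\end{assumption}

We use only the following consequence, a variant of \cite[Lemma~3]{ft}.

\begin{lemma}[\emph{Bounded gaps}]\label{lem:dos}
Let $T=1+\kappa_d/(1-1/\nu_d)$. Then $s_0\le T$ and $s_{r+1}-s_r\le T$ for all
$r$.
\end{lemma}
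\begin{proof}
A run of $k$ attacked instants satisfies $k\le\kappa_d+k/\nu_d$, so $k\le T-1$.
\end{proof}

\subsection{Fundamental Lemma}
\begin{assumption}[\emph{Horizon and pre-collected data}]\label{as:data}
The horizon is $L\ge\eta+n_x$. An input-output trajectory $(u^s,y^s)$ of
\eqref{eq:sys}, with length $N$ and initial state $x_0^s$, has been recorded. Its
input is persistently exciting of order $L+\eta+n_x$, that is,
$H_{L+\eta+n_x}(u^s)$ has full row rank.
\end{assumption}

Let $\hat x^s$ and $\hat y^s$ be the noise-free state and output generated by
$x_0^s$ and $u^s$. Put $H_u=H_{L+\eta}(u^s)$, which has full row rank, and
\begin{equation}\label{eq:H}
H=\begin{bmatrix}H_u\\H_{L+\eta}(y^s)\end{bmatrix},\qquad
\hat H=\begin{bmatrix}H_u\\H_{L+\eta}(\hat y^s)\end{bmatrix}=H+O(\vb),\qquad
\cB=\im\hat H.
\end{equation}
A \emph{window} is any sequence $p=(\bar u_i,\bar y_i)_{i=-\eta}^{L-1}$, stacked
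like a column of $H$. Its samples with $i<0$ form its \emph{past}.

Let $\cX$ be the smallest $A$-invariant subspace containing $\im B$ and $x_0^s$.
Noise-free trajectories that start in $\cX$ stay there. The next lemma is the
version of the Fundamental Lemma due to Yu \emph{et al.} \cite[Theorem~1]{yu},
which does not require controllability. We include a condensed form of their
proof.

\begin{lemma}[\emph{Fundamental Lemma}]\label{lem:fund}
The space $\cB$ consists exactly of the windows that are noise-free trajectories
with initial state in $\cX$.
\end{lemma}
\begin{proof}
Let $m=L+\eta$. It suffices to show that the vectors
$(\hat x_t^s,u^s_{[t,t+m-1]})$, $0\le t\le N-m$, span $\cX\times\R^{mn_u}$.
Suppose that $a^\top\hat x_t^s+\sum_{i=0}^{m-1}b_i^\top u^s_{t+i}=0$ for these
$t$. Combine the equations at $t,\dots,t+n_x$ using the coefficients of the
characteristic polynomial $\chi$ of $A$. By Cayley--Hamilton the state drops out.
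What remains is a left null vector of $H_{m+n_x}(u^s)$, whose blocks are the
coefficients of the polynomial
\[
\chi(\omega)\Big(a^\top(\omega I-A)^{-1}B+\sum_{i=0}^{m-1}b_i^\top\omega^i\Big).
\]
This polynomial is therefore zero. The first term in the bracket is strictly
proper and the second is a polynomial, so both vanish. Thus $b=0$ and
$a^\top A^kB=0$ for all $k$. Then $a^\top A^tx_0^s=a^\top\hat x_t^s=0$ for
$0\le t\le n_x$, so $a\perp\cX$.
\end{proof}

\subsection{Model-based predictive controller}\label{sec:model}
The controller described here is used only in the analysis. Let $\cR$ be the
controllable subspace, and let $\cS$ be the set of states in $\cX$ that can be
steered to the origin without noise. A state can be so steered exactly when some
power of $A$ maps it into $\cR$. The power $n_x$ then does so, and $n_x$ steps
suffice. Thus $\cS=\{x\in\cX:A^{n_x}x\in\cR\}$ is an $A$-invariant subspace
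containing $\cR$. On $\R^{n_x}/\cS$ the input has no effect, and $A$ induces a
Schur stable map by stabilizability. Writing $d(x)=\dist(x,\cS)$, we obtain, for
any input,
\begin{equation}\label{eq:d}
d(x_t)\lesssim d(x_\tau)+\vb\qquad(t\ge\tau).
\end{equation}
For a controllable plant, $\cS=\R^{n_x}$ and $d=0$.

Fix $R_1,R_2\succ0$, and let $\ell(u,y)=u^\top R_1u+y^\top R_2y$. The cost
$|p|^2=\sum_{i=0}^{L-1}\ell(\bar u_i,\bar y_i)$ defines an inner product
$\langle\cdot,\cdot\rangle$ on input-output sequences indexed by $[0,L-1]$. We
apply both to windows by ignoring the past. A sequence \emph{ends at rest} if its
samples on $[L-\eta,L-1]$ vanish. A noise-free trajectory that ends at rest has
reached the zero state, by \eqref{eq:obs}, so it remains a trajectory when
continued by zeros.

Let $x\in\cS$. Since $L-\eta\ge n_x$, the noise-free trajectories on $[0,L-1]$
that start from $x$ and end at rest form a nonempty affine space. It is parallel
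to the subspace $\cZ$ obtained for $x=0$. Its element of least cost, the
\emph{nominal optimum} from $x$, is its unique element orthogonal to $\cZ$, and
depends linearly on $x$. Denote the input sequence of this optimum by $Kx$, its
cost by $Q(x)$, and its state at time $k\ge1$ by $\Phi_kx\in\cS$. Extend $K$ and
$\Phi_k$ linearly by zero on $\cS^\perp$. We regard elements of $\cZ$ as windows
with zero past. By Lemma~\ref{lem:fund} and \eqref{eq:obs},
\begin{equation}\label{eq:Z}
\cZ=\{e\in\cB: e\text{ has zero past and ends at rest}\}.
\end{equation}

The following is the classical stability argument for MPC \cite{mayne}.

\begin{lemma}[\emph{Nominal decay}]\label{lem:nom}
There is $\rho\in(0,1)$ such that $\|\Phi_{k_r}\cdots\Phi_{k_1}\|\lesssim\rho^r$
for all $r$ and all $k_1,\dots,k_r\ge1$.
\end{lemma}
\begin{proof}
It suffices to consider $x\in\cS$. By \eqref{eq:obs}, there is $a>0$ such that
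the first $\eta$ samples of any noise-free trajectory from $x$ cost at least
$a\|x\|^2$. Hence $a\|x\|^2\le Q(x)\le b\|x\|^2$ for some $b>a$. The tail of the
optimum from $x$, continued by zeros, starts from $\Phi_kx$ and ends at rest. So
$Q(\Phi_kx)$ is at most $Q(x)$ minus the cost of the first $k$ samples. Thus no
factor increases $Q$. Any $\eta$ successive factors traverse at least $\eta$
samples, and so reduce $Q$ to at most $1-a/b$ times its value. Take
$\rho=(1-a/b)^{1/(2\eta)}$.
\end{proof}

\section{Data-driven Resilient Control under DoS}
\subsection{Data-driven resilient predictive control}
Fix any $0<\underline\lambda\le\overline\lambda$, and let
$\lambda_g,\lambda_h\in[\underline\lambda,\overline\lambda]$. The controller of
\cite{liu} solves the following problem over a window $p=(\bar u,\bar y)$, a
coefficient vector $g$, and an output slack $h$:
\begin{subequations}\label{eq:mpc}
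\begin{align}
J_L^*(\tilde z_t)=\min_{p,g,h}\quad&
|p|^2+\lambda_g\vb\|g\|^2+\frac{\lambda_h}{\vb}\|h\|^2\nonumber\\
\text{s.t.}\quad&p+(0,h)=Hg,\label{eq:data}\\
&\text{the past of $p$ equals }\tilde z_t,\label{eq:past}\\
&p\text{ ends at rest},\label{eq:rest}\\
&\bar u_i\in\U,\quad 0\le i\le L-1.\label{eq:U}
\end{align}
\end{subequations}
A window satisfying \eqref{eq:past}--\eqref{eq:U} is called \emph{admissible}.

\begin{assumption}[\emph{Input set}]\label{as:U}
The set $\U$ is convex and contains $\mathbb B_\mu$ for some $\mu>0$.
\end{assumption}

\begin{algo}[\emph{Resilient controller of} \cite{liu}]\label{alg}
At each $s_r$, solve \eqref{eq:mpc}, and let $\bar u^*(s_r)$ be the optimal input
on $[0,L-1]$. For $s_r\le t<s_{r+1}$, apply $u_t=\bar u^*_{t-s_r}(s_r)$. Apply
$u_t=0$ when no such input is available, that is, when $t-s_r\ge L$ or
$0\le t<s_0$.
\end{algo}

\subsection{Stability analysis}
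Assumptions \ref{as:sys}--\ref{as:U} are in force from now on. All errors will be
measured by
\[
\eps_r=\sqrt{\vb J_r}+\vb,\qquad\text{where } J_r=J_L^*(\tilde z_{s_r}).
\]
We first relate $\eps_r$ to distances from $\cB$, and then compare the minimizer
with the nominal optimum.

\begin{lemma}[\emph{Bounds on the optimal cost}]\label{lem:cost}
Every window $p$ has a \emph{lift}, meaning a pair $(g_p,h_p)$ that satisfies
\eqref{eq:data} and
\begin{equation}\label{eq:lift}
\|g_p\|\lesssim\|p\|,\qquad\|h_p\|\lesssim\vb\|p\|+\dist(p,\cB).
\end{equation}
Problem \eqref{eq:mpc} is always feasible. If $p'$ is admissible at $s_r$ and
$(p,g,h)$ is a minimizer at $s_r$, then
\begin{gather}
\eps_r\lesssim\sqrt{\vb}\,\|p'\|+\dist(p',\cB)+\vb,\label{eq:upper}\\
\vb\|g\|+\|h\|+\dist(p,\cB)\lesssim\eps_r.\label{eq:lower}
\end{gather}
\end{lemma}
\begin{proof}
Let $q$ be the Euclidean projection of a window $p$ onto $\cB$, and let $\Delta$
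be the input part of $p-q$. Set $g_p=\hat H^\dagger q+H_u^\dagger\Delta$. Then
\[
Hg_p-p=(H-\hat H)\hat H^\dagger q+(q-p)+HH_u^\dagger\Delta
\]
has zero input part. Its output part $h_p$ obeys \eqref{eq:lift} by \eqref{eq:H}.
Lifting the window with past $\tilde z_t$ and all other samples zero proves
feasibility. Evaluating the cost at the lift of $p'$ gives \eqref{eq:upper}. At a
minimizer each penalty is at most $J_r$, so $\vb\|g\|+\|h\|\lesssim\eps_r$.
Finally, $p-\hat Hg=(H-\hat H)g-(0,h)=O(\eps_r)$.
\end{proof}

That a free slack makes feasibility automatic is also noted in \cite{yang}.

\begin{lemma}[\emph{Distance to the nominal optimum}]\label{lem:key}
Run Algorithm~\ref{alg} with $\U=\R^{n_u}$. Let $t=s_r$ and $k=s_{r+1}-s_r$. Then
\begin{gather}
\bar u^*(t)=Kx_t+O(\eps_r),\qquad x_{t+k}=\Phi_kx_t+O(\eps_r),\label{eq:track}\\
d(x_{t-\eta})\lesssim\eps_r\lesssim d(x_{t-\eta})+\sqrt{\vb}\,\|z_t\|+\vb.
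\label{eq:eps}
\end{gather}
\end{lemma}
\begin{proof}
The cost is positive definite in the variables not fixed by \eqref{eq:past}, so
there is a unique minimizer $(p,g,h)$. Let $e\in\cZ$. Since $e\in\cB$, its lift
has $g_e=O(\|e\|)$ and $h_e=O(\vb\|e\|)$. Adding any multiple of $(e,g_e,h_e)$ to
the minimizer preserves the constraints, so the derivative of the cost in this
direction is zero. By \eqref{eq:lower},
\begin{equation}\label{eq:orth}
\langle p,e\rangle=-\lambda_g\vb\,g^\top g_e-\frac{\lambda_h}{\vb}\,h^\top h_e
=O(\eps_r\|e\|).
\end{equation}
Consider the following conditions on a window $q$:
\begin{equation}\label{eq:F}
q\in\cB,\qquad q\text{ ends at rest},\qquad
\langle q,e\rangle=0\ \text{ for all }e\in\cZ.
\end{equation}
They form a linear system $Fq=0$, where $F$ depends on neither the noise nor
$\vb$. By \eqref{eq:lower}, \eqref{eq:rest}, and \eqref{eq:orth}, we have
$Fp=O(\eps_r)$. Hence $q=p-F^\dagger Fp$ satisfies \eqref{eq:F} exactly, and
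$q=p+O(\eps_r)$.

Continue $q$ by zeros, and let $\xi_i$ be its state at index $i$. These states lie
in $\cX$ and reach the origin, so they lie in $\cS$. The difference between the
plant trajectory, indexed from $t$, and $q$ is a trajectory of \eqref{eq:sys}. Its
past is $O(\eps_r)$ by \eqref{eq:past}, and its inputs on $[0,k-1]$ are
$O(\eps_r)$ by Algorithm~\ref{alg}. Since $k\le T$, \eqref{eq:obs} and the state
equation give
\begin{equation}\label{eq:follow}
x_{t+i}=\xi_i+O(\eps_r),\qquad-\eta\le i\le k.
\end{equation}
By \eqref{eq:F}, the part of $q$ on $[0,L-1]$ is the nominal optimum from $\xi_0$.
So its input is $K\xi_0$, and $\xi_k=\Phi_k\xi_0$. Thus \eqref{eq:follow} yields
\eqref{eq:track}, and its case $i=-\eta$ yields the first inequality in
\eqref{eq:eps}.

For the second inequality, project $x_{t-\eta}$ orthogonally onto $\cS$. From that
state, apply $u_{[t-\eta,t-1]}$ without noise, which keeps the state in $\cS$, and
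continue with the nominal optimum. This gives a window in $\cB$ that ends at rest.
Its norm is $O(\|z_t\|+\vb)$ by \eqref{eq:obs}, and its past is
$\tilde z_t+O(d(x_{t-\eta})+\vb)$. Replace its past by $\tilde z_t$ and apply
\eqref{eq:upper}.
\end{proof}

We can now prove the theorem of \cite{liu}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sys}--\ref{as:U} hold, and fix
$0<\underline\lambda\le\overline\lambda$. There are $\delta,c>0$ and
$\sigma\in(0,1)$ such that, for every $V_{in}>0$, there is $\vb_0>0$ with the
following property. If
$\lambda_g,\lambda_h\in[\underline\lambda,\overline\lambda]$, $\vb\le\vb_0$,
$z_0\in\mathbb B_\delta$, and $J_L^*(\tilde z_{s_0})\le V_{in}$, then under
Algorithm~\ref{alg}:
\begin{enumerate}
\item Problem \eqref{eq:mpc} is feasible, with a unique minimizer, at every $s_r$;
\item the closed loop is ISS, and for all $t\ge0$,
\begin{equation}\label{eq:iss}
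\|x_t\|\le c\,\sigma^t\|x_0\|+c\sqrt{(1+V_{in})\,\vb}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
In Steps 1 and 2 we run the algorithm without \eqref{eq:U}, keeping the same
initial condition, noise, and attacks. This leaves $\tilde z_{s_0}$ unchanged and
can only lower $J_0$, so $J_0\le V_{in}$. Put $E_r=\max_{j\le r}\eps_j\ge\vb$.

\textbf{Step 1:} \emph{The state in terms of the errors.}
The input is zero on $[0,s_0)$, so $\|x_t\|\lesssim\|x_0\|+\vb$ for
$0\le t\le s_0$. Iterate \eqref{eq:track}, apply Lemma~\ref{lem:nom}, and sum the
geometric series. This gives $\|x_{s_r}\|\lesssim\rho^r\|x_0\|+E_r$. By
\eqref{eq:track} and Lemma~\ref{lem:dos}, it follows that
\begin{equation}\label{eq:state}
\|x_t\|+\|\bar u^*(s_r)\|\lesssim\rho^r\|x_0\|+E_r,\qquad s_r\le t\le s_{r+1}.
\end{equation}

\textbf{Step 2:} \emph{The errors stay small.}
Let $j\le r$. Each sample in $z_{s_j}$ either belongs to $z_0$ or is bounded by
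Step 1. With \eqref{eq:obs}, this gives $\|z_{s_j}\|\lesssim\|z_0\|+E_r$. By
\eqref{eq:d} and the first inequality in \eqref{eq:eps},
$d(x_{s_j-\eta})\lesssim d(x_{s_0-\eta})+\vb\lesssim\eps_0$. Insert both bounds
into the second inequality in \eqref{eq:eps} and maximize over $j$:
\[
E_r\lesssim\eps_0+\sqrt{\vb}\,\|z_0\|+\sqrt{\vb}\,E_r.
\]
For small $\vb$, the last term is absorbed into the left side. Therefore
\[
E_r\lesssim\theta:=\sqrt{\vb}\,\big(1+\sqrt{V_{in}}+\|z_0\|\big)
\qquad\text{for all }r.
\]
Let $\sigma=\rho^{1/T}$. Since $s_{r+1}\le(r+2)T$, we have
$\rho^r\le\rho^{-2}\sigma^t$ in \eqref{eq:state}. Hence there is a constant $c_1$
such that, for all $t,r\ge0$,
\begin{equation}\label{eq:final}
\|x_t\|\le c_1(\sigma^t\|x_0\|+\theta),\qquad
\|\bar u^*(s_r)\|\le c_1(\|x_0\|+\theta).
\end{equation}

\textbf{Step 3:} \emph{The input constraint.}
By \eqref{eq:obs}, we can choose $\delta\le1$ independently of $V_{in}$, and then
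$\vb_0$, so that
\begin{equation}\label{eq:small}
c_1\|x_0\|\le\mu/2,\qquad c_1\theta\le\mu/2.
\end{equation}
Every minimizer above then satisfies \eqref{eq:U}, so it is also the unique
minimizer of the full problem \eqref{eq:mpc}. By induction on $r$, the closed
loops with and without \eqref{eq:U} coincide. This proves 1), and \eqref{eq:final}
gives 2).
\end{proof}

\begin{remark}[\emph{Comparison with the statement in} \cite{liu}]
The hypothesis in \cite{liu} is
$J_L^*(\tilde z_{s_0})+\gamma W(z_{s_0})\le V_{in}$ with $\gamma W\ge0$, which
implies ours. That theorem asserts that suitable ranges of $\lambda_g$ and
$\lambda_h$ exist, whereas here any range will do. Both statements are local, with
an unspecified radius $\delta$; see \cite[Lemma~4 and Remark~8]{liu}. On the ball
constructed here, the input constraint is inactive.

The one amendment concerns $\U$. In \cite{liu} only $0\in\U$ is stated, but the
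proof of Lemma~4 there needs small steering inputs to be admissible.
Example~\ref{ex:U} shows that $0\in\U$ is not enough. We have also made two
conventions explicit: $\vb$ bounds the offline noise, and the input is zero until
the first packet arrives.
\end{remark}

\subsection{Active input constraints}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that for a
polyhedral $\U$, such as the box suggested in \cite{liu}, the radius $\delta$ is
arbitrary. We make no such claim for other convex sets. We use Hoffman's bound
\cite{hoffman}: for each matrix $G$ there is a constant $c_G$ such that
$\dist(x,\{\xi:G\xi\le f\})\le c_G\|\max(Gx-f,0)\|$ for all $x$ and all $f$ for
which the set is nonempty.

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{as:sys}--\ref{as:U} hold, let $\U$ be a closed polyhedron,
and fix $0<\underline\lambda\le\overline\lambda$. For all $\delta,V_{in}>0$ there
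are $c,\vb_0>0$ such that conclusions 1) and 2) of Theorem~\ref{thm:main} hold
whenever $\lambda_g,\lambda_h\in[\underline\lambda,\overline\lambda]$,
$\vb\le\vb_0$, $z_0\in\mathbb B_\delta$, and $J_L^*(\tilde z_{s_0})\le V_{in}$.
\end{theorem}
\begin{proof}
The feasible set is nonempty, closed, and convex, so 1) holds. Let $p_r$ be the
optimal window at $s_r$. Form $p_r'$ by continuing $p_r$ by zeros, shifting it by
$s_{r+1}-s_r$ samples, and replacing its past by $\tilde z_{s_{r+1}}$. This window
is admissible at $s_{r+1}$.

\textbf{Step 1:} \emph{Bounded growth.}
Repeat the projection in the proof of Lemma~\ref{lem:key}, using only the first
two conditions in \eqref{eq:F}. It gives $q\in\cB$ that ends at rest and satisfies
$q=p_r+O(\eps_r)$ and \eqref{eq:follow}. So $p_r'$ is within $O(\eps_r)$ of the
shift of $q$, which lies in $\cB$ by Lemma~\ref{lem:fund}. Put
$m_r=1+\|z_{s_r}\|+\sqrt{J_r}$. Then $\eps_r\le\sqrt{\vb}\,m_r$ and
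$\|p_r\|+\|p_r'\|\lesssim m_r$, so \eqref{eq:upper} gives $m_{r+1}\lesssim m_r$.
Also $m_0\lesssim1+\delta+\sqrt{V_{in}}$.

Fix an integer $R$, to be chosen below. For $r\le R$, the numbers $m_r$ are
bounded independently of $\vb$, and so $\eps_r=o(1)$. Here $o(1)$ tends to zero
with $\vb$, uniformly over all closed-loop runs allowed by the theorem.

\textbf{Step 2:} \emph{Descent.}
Let $r<R$. The admissible windows $p$ at $s_{r+1}$ with $p-p_{r+1}\in\cB$ form a
nonempty polyhedron with a fixed coefficient matrix. Both $p_r'$ and $p_{r+1}$ are
within $o(1)$ of $\cB$, so $p_r'$ violates its constraints by $o(1)$. By Hoffman's
bound and \eqref{eq:Z}, there is $e\in\cZ$ such that $p_{r+1}+e$ is admissible and
equals $p_r'+o(1)$. In particular, $e$ is bounded. Adding the lift of $e$ to the
minimizer changes the two penalties by
$O(\eps_{r+1}\|e\|+\vb\|e\|^2)=o(1)$. Optimality and \eqref{eq:follow} now give
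\[
|p_{r+1}|^2\le|p_r'|^2+o(1)
=|p_r|^2-\sum_{t=s_r}^{s_{r+1}-1}\ell(u_t,y_t)+o(1).
\]
Hence $\sum_{t=s_0}^{s_R-1}\ell(u_t,y_t)\le V_{in}+1$ for small $\vb$.

\textbf{Step 3:} \emph{Entry into the small ball.}
Take $R=j\eta$. The $j$ vectors $z_{s_\eta},z_{s_{2\eta}},\dots,z_{s_R}$ use
disjoint samples from $[s_0,s_R)$. So one of them satisfies
$\|z_{s_r}\|^2\lesssim(V_{in}+1)/j$. Choose $j$, independently of $\vb$, so that
this vector lies in the ball of Theorem~\ref{thm:main}. Apply that theorem from
time $s_r\le(R+1)T$, using the bound on $J_r$ from Step 1 in place of $V_{in}$.
Step 1 also bounds the earlier states. For small $\vb$ we obtain
$\|x_t\|\le c'(\sigma^t+\sqrt{\vb})$ for all $t\ge0$, with $c'$ depending on
$\delta$ and $V_{in}$.

This implies \eqref{eq:iss} when $c_1\|x_0\|>\mu/2$. Otherwise \eqref{eq:small}
holds for small $\vb$, and the proof of Theorem~\ref{thm:main} gives
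\eqref{eq:final} directly.
\end{proof}

\section{Examples}
Two scalar examples, both without attacks, explain the role of the hypotheses.

\begin{example}[\emph{Origin on the boundary of the input set}]\label{ex:U}
Let $x_{t+1}=2x_t+u_t+w_t$, $y_t=x_t$, and $\U=[0,1]$. Take $z_0=0$, $x_0=0$,
$n=0$, and $w_t=\vb$ for $t\ge0$. The initial cost is zero. Yet every input
sequence in $\U$ gives $x_t\ge(2^t-1)\vb$. So ISS fails for every $\vb>0$, although
$\U$ is convex and contains the origin.
\end{example}

\begin{example}[\emph{A plant that is only stabilizable}]
Let $x_{t+1}=x_t/2+w_t$, $y_t=x_t$, and $\U=\R$. Here $\cS=\{0\}$, and
\eqref{eq:eps} gives $\|x_{-1}\|\lesssim\sqrt{\vb J_0}+\vb$. For any fixed
$x_{-1}\ne0$, therefore, $J_0\to\infty$ as $\vb\to0$. The optimal cost has no
quadratic upper bound near the origin that is uniform in $\vb$, so the bound of
\cite[Lemma~4]{liu} fails for this plant. Theorem~\ref{thm:main} still applies.
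The condition $J_0\le V_{in}$ makes $d(x_{-1})$ small, and \eqref{eq:d} keeps
$d(x_t)$ small.
\end{example}

\section{Conclusions}
We have proved recursive feasibility and local ISS of the controller of \cite{liu}
for stabilizable and observable plants, under small noise, a bounded initial cost,
and an input set with the origin in its interior. The central step is the identity
\eqref{eq:orth}, which places each minimizer near the nominal optimum. The attacks
enter only through the longest gap between transmissions. For polyhedral input
sets, the same estimates and Hoffman's bound remove the need for a small initial
condition. As in \cite{liu}, the tolerable noise level depends on the unknown
plant, and we do not compute it from data.

\end{document}
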